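# On the exact optimality of regular graphs in learning to coordinate over large networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that play a binary coordination game over a network using log-linear learning agree on the potential-maximizing action with a probability that depends on the graph. We study the graphs that maximize this probability for given numbers of agents and links. Fix any positive rationality and any normalized task difficulty in $[0,1]$ other than $1/2$. We prove that, once the number of agents exceeds a constant depending only on these two parameters, every maximizer with integer average degree $d\ge2$ is regular. For fixed $d$, we determine the maximum probability up to a factor $1+o(1)$ and show that the girth of the maximizers diverges. We also treat non-integer average degrees. If the average is large enough, the degrees of a maximizer differ by at most one. For any average, when connectivity is not imposed, all but a bounded number of the degrees equal its floor or its ceiling. Finally, examples show that the size hypothesis cannot be dropped and that a regular graph need not outperform an irregular one.

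## I. Introduction

A group of agents facing a task that none can complete alone must first agree to take it on. Without a coordinator, agreement has to emerge from repeated interactions between neighbors. When the agents are people or inexpensive devices, each of these interactions is subject to error. A designer who cannot improve the agents may still choose who interacts with whom, and must then decide how to place a fixed budget of links.

The standard model of such errors is *log-linear learning* (LLL) [1], [2], and the influence of the graph on its speed was studied in [3]. Zhang and Vasconcelos [4] asked which graphs maximize the stationary probability of successful coordination. They asserted that every regular graph is strictly better than every irregular graph with the same numbers of nodes and edges [4, Theorem 3]. Their proof assumes that, of two vectors with equal sums, the one with smaller variance has the smaller value of $\sum_i e^{\beta x_i}$. This fails for $(2,-1,-1)$ and $(-3,\frac32,\frac32)$ at large $\beta$, and Section VII shows that the assertion itself is false.

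The closest later work is by Wang, Akyol and Vasconcelos [5]. Using a Taylor expansion, they show that regular or near-regular graphs of a given size are optimal when the rationality is sufficiently small. They also show that regular graphs maximize a spectral lower bound. For large networks, they obtain regularity after replacing the partition function by a Gaussian approximation that depends only on the degrees. That approximation does not settle the exact problem at fixed rationality, because graphs with the same degrees can differ in success probability by an exponential factor. A graphon version with heterogeneous agents is considered in [6].

The success probability is the reciprocal of a ferromagnetic Ising partition function. Dembo and Montanari [7] showed that the Bethe approximation gives its exponential order on locally tree-like graphs. Ruozzi [8] proved that this approximation is a lower bound on every graph. Consequences within the class of regular graphs are developed in [9], [10]. These results imply that regular graphs of large girth are optimal up to a factor $e^{o(N)}$, where $N$ is the number of agents. Moving one link changes the probability by only a bounded factor, so such estimates cannot decide whether the optimum is regular.

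In this paper, we study the exact problem at any fixed rationality $\beta>0$ and any fixed normalized difficulty $t\in[0,1]\setminus\{1/2\}$. Our main result, Theorem 2, states that for $N\ge N_0(\beta,t)$ every optimal graph with integer average degree $d\ge2$ is regular. The same $N_0$ serves all $d$, from cycles to complete graphs. For fixed $d$, the theorem also gives the optimal probability up to a factor $1+o(1)$.

Our second contribution concerns arbitrary link budgets, for which [4] recommends near-regular graphs without proof. Theorem 1 shows that optimal graphs are near-regular whenever the average degree exceeds a constant $d_0(\beta,t)$. Theorem 3 shows the same for every average degree, apart from at most $C(\beta,t)$ exceptional nodes. Theorems 1 and 2 hold whether or not the network is required to be connected, while Theorem 3 concerns the unconstrained problem.

## II. Problem setup

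### A. Coordination games and log-linear learning

Let $G=([N],\mathcal E)$ be a simple undirected graph with $m$ edges. Node $i$ has neighborhood $\mathcal N_i$ and degree $d_i$, and the average degree is $\bar d=2m/N$. As in [4], agent $i$ chooses $a_i\in\{0,1\}$ and receives
$$U_i(a)=a_i\sum_{j\in\mathcal N_i}(a_j-t),$$
where $t=\theta/N\in[0,1]$ is the task difficulty per agent. The game has the exact potential
$$\Phi(a)=\sum_{ij\in\mathcal E}(a_ia_j-ta_i-ta_j).$$

Under LLL with rationality $\beta$, a uniformly chosen agent selects its next action with probability proportional to $e^{\beta U_i}$. The stationary distribution is $\mu_G(a\mid\beta)\propto e^{\beta\Phi(a)}$ [1], [2]. The potential is maximized by the profile $a^\star$ in which everyone plays $1$ if $t<1/2$, and everyone plays $0$ if $t>1/2$. We call $\mu_G(a^\star\mid\beta)$ the *success probability*.

### B. The design problem

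**Definition 1.** A graph is *optimal* if it maximizes the success probability among simple graphs with the same $N$ and $m$. A connected graph is *c-optimal* if it does so among connected graphs. A graph is *near-regular* if its degrees differ by at most one.

Except in Proposition 3, the parameters $\beta>0$ and $t\in[0,1]\setminus\{1/2\}$ are fixed, and all constants may depend on them.

## III. The partition function

Let $s_i=|a_i-a_i^\star|$ indicate an error by agent $i$, and let $\sigma_i=1-2s_i$. Define
$$\tau=\max\{t,1-t\},\qquad y=e^{-\beta\tau},\qquad x=e^{-\beta(2\tau-1)}.$$
Then $0<y\le x<1$ and $x=e^\beta y^2$. Let $W$ be the symmetric matrix with $W(0,0)=1$, $W(0,1)=y$ and $W(1,1)=x$. Put
$$Z(G)=\sum_{s\in\{0,1\}^N}\prod_{ij\in\mathcal E}W(s_i,s_j).$$

**Proposition 1.** The stationary law of $s$ is $\mathbb P_G(s)=\prod_{ij\in\mathcal E}W(s_i,s_j)/Z(G)$. In particular, $\mu_G(a^\star\mid\beta)=1/Z(G)$. The spins $\sigma$ form an Ising model with coupling $J=\beta/4$ on each edge and field $hd_i$ at node $i$, where $h=\beta(2\tau-1)/4>0$.

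*Proof.* An edge with zero, one or two erring endpoints contributes $0$, $-\tau$ or $-(2\tau-1)$ to $\Phi(a)-\Phi(a^\star)$. Moreover, $W(s_i,s_j)=\exp\big(J\sigma_i\sigma_j+h\sigma_i+h\sigma_j-J-2h\big)$. ∎

Optimal graphs are therefore the minimizers of $Z$. We use two known results.

**Lemma 1** (Griffiths [11]; Griffiths, Hurst and Sherman [12]). Consider a finite Ising model with law proportional to $\exp\big(\sum J_{ij}\sigma_i\sigma_j+\sum h_i\sigma_i\big)$, where all $J_{ij},h_i\ge0$.

- **(G)** $\mathbb E\sigma_i$ is nondecreasing in every coupling and field. In particular, $\mathbb P(\sigma_i=-1)/\mathbb P(\sigma_i=1)\le e^{-2h_i}$.
- **(GHS)** $\partial^2\mathbb E\sigma_i/\partial h_j\partial h_k\le0$ for all $i,j,k$. Hence $\mathbb E\sigma_i$ is concave along nonnegative directions of the field vector, and $\operatorname{Cov}(\sigma_i,\sigma_j)=\partial\mathbb E\sigma_i/\partial h_j$ is nonincreasing in every field.

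Conditioning on $\sigma_j=1$ is the limit $h_j\to\infty$. We call this *pinning* node $j$.

**Lemma 2** (Ruozzi [8, Corollary 4.2]). Let $\nu_i$ be distributions on $\{0,1\}$. For each edge $ij$, let $\nu_{ij}$ be a distribution on $\{0,1\}^2$ with marginals $\nu_i,\nu_j$. Write $H$ for entropy. Since $\det W>0$,
$$\log Z(G)\ge\sum_iH(\nu_i)+\sum_{ij\in\mathcal E}\sum_{s,s'}\nu_{ij}(s,s')\log\frac{W(s,s')\nu_i(s)\nu_j(s')}{\nu_{ij}(s,s')}.\tag{1}$$

We also record three elementary facts. First, if $G'$ is obtained from $G$ by adding and deleting edges, then
$$\frac{Z(G')}{Z(G)}=\mathbb E_G\left[\frac{\prod_{ij\text{ added}}W(s_i,s_j)}{\prod_{ij\text{ deleted}}W(s_i,s_j)}\right].\tag{2}$$

Second,
$$y^{d_i}\le\frac{\mathbb P_G(s_i=1)}{\mathbb P_G(s_i=0)}\le x^{d_i/2}.\tag{3}$$
The upper bound is (G). The lower bound follows from $W(1,s)\ge yW(0,s)$, so it survives conditioning on other nodes.

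Third, for $\xi\ge0$ define
$$f(\xi)=\log\frac{1+ye^{-\xi}}{y+xe^{-\xi}},\qquad\text{so that}\qquad f'(\xi)=\frac{x-y^2}{ye^\xi+xye^{-\xi}+x+y^2}.\tag{4}$$
The function $f$ is bounded, strictly increasing and concave, and $f(0)>0$. Consequently $f'(\xi)<f(\xi)/\xi$, and $f(\xi)/\xi$ decreases strictly from $\infty$ to $0$ on $(0,\infty)$.

## IV. Networks with large average degree

When agents have many neighbors, errors are rare, and an unbalanced graph can be improved by moving a single edge.

**Theorem 1.** Fix $\beta>0$ and $t\in[0,1]\setminus\{1/2\}$. There is $d_0=d_0(\beta,t)$ such that every optimal or c-optimal graph with $\bar d\ge d_0$ is near-regular.

*Proof.* Let $G$ be optimal or c-optimal with $\bar d\ge4$. Let $v$ have minimum degree $\delta$, and suppose that $d_u\ge\delta+2$. The set $\mathcal N_u\setminus(\mathcal N_v\cup\{v\})$ has at least two elements. Choose one of them, $w$. If $G$ is connected, choose $w$ so that the edge $uw$ avoids a fixed shortest path from $u$ to $v$.

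*Step 1: $\delta$ is large.* Repeatedly delete nodes whose current degree is less than $\bar d/2=m/N$. This cannot remove all $m$ edges, so it leaves a subgraph of minimum degree at least $\bar d/2\ge2$. Let $e$ be an edge on a cycle of that subgraph. By (2) and (3),
$$\frac{Z(G+vw)}{Z(G)}\le1-\frac{(1-x)y^\delta}{2},\qquad\frac{Z(G+vw-e)}{Z(G+vw)}\le1+\frac{2x^{\bar d/4}}{y}.$$
The graph $G+vw-e$ is connected if $G$ is, so the product of these ratios is at least $1$. Hence $(1-x)y^{\delta+1}\le4x^{\bar d/4}$. Thus $\delta\to\infty$ as $\bar d\to\infty$, uniformly in $N$.

*Step 2: moving $w$ from $u$ to $v$ improves $G$.* Let $G'=G-uw+vw$, which is connected if $G$ is. All probabilities in this step refer to $G-uw$. In that graph $v$ has degree $\delta$, $u$ has degree at least $\delta+1$, and every degree is at least $\delta-1$.

Conditioning on an error at one node leaves an Ising model whose fields are at least $h(\delta-1)-J$. This is nonnegative for large $\delta$, so (G) gives
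$$\mathbb P(s_i=1\mid s_j=1)\le\varepsilon:=e^{2J-2h(\delta-1)}\qquad(i\ne j).$$
Since $W(0,s)/W(1,s)=y^{-1}e^{-\beta s}$, Jensen's inequality yields
$$\frac{\mathbb P(s_u=0)}{\mathbb P(s_u=1)}=\mathbb E\Big[\prod_{i\in\mathcal N_u\setminus\{w\}}y^{-1}e^{-\beta s_i}\,\Big|\,s_u=1\Big]\ge(ye^{\beta\varepsilon})^{-(\delta+1)},$$
once $\delta$ is large enough that $ye^{\beta\varepsilon}<1$.

Put $D(s)=W(0,s)-W(1,s)$, so that $1-y-2s\le D(s)\le1-y$. For large $\delta$,
$$\frac{Z(G)-Z(G')}{Z(G-uw)}=\mathbb E\big[(s_v-s_u)D(s_w)\big]\ge\frac{y^\delta(1-y-2\varepsilon)}{1+y^\delta}-(1-y)(ye^{\beta\varepsilon})^{\delta+1}.$$
As $\delta\to\infty$ we have $\delta\varepsilon\to0$, so the right side is $y^\delta\big((1-y)^2+o(1)\big)>0$. By Step 1, this contradicts the choice of $G$ when $\bar d$ is large. ∎

## V. Optimality of regular graphs

Theorem 1 leaves finitely many integer degrees to consider. For each of them, we show that irregular graphs miss a universal bound by a constant factor, while suitable regular graphs miss it by a factor tending to one.

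### A. An expansion for regular graphs

Fix an integer $d\ge2$. Let $\xi_d$ be the unique positive solution of $\xi=(d-1)f(\xi)$, and set
$$z=e^{-\xi_d},\qquad\Lambda_d=\frac{(1+yz)^d+(y+xz)^d}{(1+2yz+xz^2)^{d/2}},\qquad\lambda=f'(\xi_d).\tag{5}$$
The properties of $f$ give $0<(d-1)\lambda<1$.

The following factorization leads to the loop series of [13], [14], in the form used by Bencs, Borbényi and Csikvári [10]. We include a proof because we need the strict bound in part (c).

**Lemma 3.** There are $\alpha_0>\alpha_1>0$ and $g_0<0<g_1$ with $\alpha_0^d+\alpha_1^d=\Lambda_d$ such that, writing $\nu(s)=\alpha_s^d/\Lambda_d$ and $b_j=\sum_s\nu(s)g_s^j$:

(a) $W(s,s')=\alpha_s\alpha_{s'}(1+g_sg_{s'})$.

(b) $b_0=1$, $b_1=0$, $b_2=\lambda$, and $b_j\ge0$ for all $j$.

(c) For some $\eta\in(0,1)$, the polynomial $Q(\zeta)=\sum_{j=0}^d\binom djb_j\zeta^j$ satisfies $Q(\zeta)\le(1+\eta\zeta^2)^{d/2}$ for all $\zeta>0$.

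*Proof.* The vectors $\mathbf w_0=(1,0)$ and $\mathbf w_1=(y,\sqrt{x-y^2})$ have Gram matrix $W$ and form an angle $\omega\in(0,\pi/2)$. For $\mathbf e_\phi=(\cos\phi,\sin\phi)$, let
$$R(\phi)=\sum_s|\langle\mathbf w_s,\mathbf e_\phi\rangle|^d=|\cos\phi|^d+x^{d/2}|\cos(\omega-\phi)|^d.$$

We first show that $R$ has a unique maximizer modulo $\pi$. If $\phi$ lies outside $[0,\omega]$ modulo $\pi$, its distances modulo $\pi$ to $0$ and to $\omega$ sum to more than $\omega$. Some point of $[0,\omega]$ is then at least as close to both and strictly closer to one, so $\phi$ is not a maximizer. For $\phi\in(\omega/2,\omega]$ we have $R(\omega-\phi)>R(\phi)$, since $x<1$. Finally, $R'(0)>0$. So any maximizer $\phi_*$ is a critical point in $(0,\omega/2]$.

Set $\alpha_s=\langle\mathbf w_s,\mathbf e_{\phi_*}\rangle$, so that $\alpha_0>\alpha_1>0$. Criticality says that $\mathbf e_{\phi_*}$ is parallel to $\mathbf w_0+z'\mathbf w_1$, where $z'=(\alpha_1/\alpha_0)^{d-1}<1$. It follows that $\alpha_1/\alpha_0=(y+xz')/(1+yz')$. Hence $-\log z'$ is a positive solution of $\xi=(d-1)f(\xi)$, and $z'=z$. This proves uniqueness and gives $R(\phi_*)=\Lambda_d$.

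Write $\mathbf w_s=\alpha_s(\mathbf e_{\phi_*}+g_s\mathbf e_{\phi_*+\pi/2})$. Then (a) holds, with
$$g_0=-\tan\phi_*=-\frac{z\sqrt{x-y^2}}{1+yz},\qquad g_1=\tan(\omega-\phi_*)=\frac{\sqrt{x-y^2}}{y+xz}.$$
Criticality gives $b_1=0$. Therefore $b_j=\nu(1)g_1(g_1^{j-1}-g_0^{j-1})$ for $j\ge1$, which is nonnegative because $g_1\ge|g_0|$. Also $b_2=-g_0g_1=\lambda$ by (4). This proves (b).

For $0<\psi<\pi/2$,
$$Q(\tan\psi)\cos^d\psi=\Lambda_d^{-1}\sum_s\langle\mathbf w_s,\mathbf e_{\phi_*+\psi}\rangle^d\le\frac{R(\phi_*+\psi)}{\Lambda_d}<1.$$
The same comparison at $\psi=\pi/2$ gives $b_d<1$. Thus the continuous function $(Q(\zeta)^{2/d}-1)/\zeta^2$ is less than $1$ on $(0,\infty)$. Its limits at $0$ and $\infty$ are $(d-1)\lambda$ and $b_d^{2/d}$, both less than $1$. Its supremum $\eta$ satisfies (c). ∎

For a $d$-regular graph, expanding the product of the factors in (a) gives
$$Z(G)=\Lambda_d^N\sum_{F\subseteq\mathcal E}\prod_{i=1}^Nb_{d_F(i)},\tag{6}$$
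where $d_F(i)$ is the degree of $i$ in $F$. Every term is nonnegative. The empty set contributes $1$, and a cycle of length $L$ contributes $\lambda^L$.

### B. The cost of irregularity

**Lemma 4.** There is $c_d>0$ such that every graph of average degree $d$ satisfies $Z(G)\ge\Lambda_d^N$, and every irregular one satisfies $Z(G)\ge e^{c_d}\Lambda_d^N$.

*Proof.* In (1), take $\nu_i=\nu$ and $\nu_{ij}(s,s')=\nu(s)\nu(s')(1+g_sg_{s'})$. These are strictly positive and consistent, by Lemma 3. Let $\gamma=\sum_s\nu(s)\log\alpha_s$. Each node contributes $\log\Lambda_d-d\gamma$ and each edge contributes $2\gamma$, for a total of $N\log\Lambda_d$.

If $G$ is irregular, some node $v$ has degree $j<d$. Change only the distributions at $v$ and on its edges, to
$$\nu_v(s)=\nu(s)(1+\epsilon g_s),\qquad\nu_{vu}(s,s')=\nu(s)\nu(s')(1+g_sg_{s'}+\epsilon g_s).$$
They are positive for small $\epsilon$, and they remain consistent because $b_1=0$. Put
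$$\kappa=\sum_s\nu(s)g_s\log\alpha_s=\nu(1)g_1\log(\alpha_1/\alpha_0)<0.$$
At $\epsilon=0$, the derivative of $H(\nu_v)$ is $-d\kappa$, and the derivative of each of the $j$ edge terms is $\kappa$. The total derivative is $(j-d)\kappa>0$.

A small $\epsilon>0$ therefore increases the right side of (1), by an amount that depends on $G$ only through $j$. Let $c_d$ be the least of these amounts over $j\in\{0,\dots,d-1\}$. ∎

### C. Regular graphs that approach the bound

In the *pairing model*, each node receives as many half-edges as its prescribed degree, and all half-edges are matched uniformly at random. Loops and double edges count as cycles of lengths $1$ and $2$. We use the following special cases of classical results.

**Lemma 5** (Bollobás [15, Sections 2.4 and 7.6]). Fix $d\ge3$ and $L\ge2$, and let $N\to\infty$. Suppose all prescribed degrees are at most $d$ and all but a bounded number equal $d$. Then the probability that the pairing has no cycle of length at most $L$ tends to
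$$p_L=\exp\Big(-\sum_{i=1}^L\frac{(d-1)^i}{2i}\Big).$$
Moreover, a uniformly random simple $d$-regular graph is connected with probability tending to one.

The next proof conditions on the short cycles of the pairing, an idea that goes back to Robinson and Wormald [16].

**Lemma 6.** As $N\to\infty$ with $dN$ even, there are connected simple $d$-regular graphs with $Z(G)=(1+o(1))\Lambda_d^N$.

*Proof.* For $d=2$, the cycle has $Z=\Lambda_2^N(1+\lambda^N)$ by (6). Let $d\ge3$, and take a random $d$-regular pairing with $m=dN/2$ edges. For $j\ge1$, put
$$Y_j=\sum_{|F|=j}\prod_ib_{d_F(i)}.$$
A given set of $2j$ half-edges is matched within itself with probability $\binom mj/\binom{2m}{2j}$. Hence
$$\mathbb EY_j=\frac{\binom mj}{\binom{2m}{2j}}\,[\zeta^{2j}]Q(\zeta)^N.$$

Let $B=m^m/\big(j^j(m-j)^{m-j}\big)$, with $0^0=1$. Since $Q$ has nonnegative coefficients, Lemma 3(c) gives
$$[\zeta^{2j}]Q(\zeta)^N\le\inf_{\zeta>0}\frac{(1+\eta\zeta^2)^m}{\zeta^{2j}}=\eta^jB.$$
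The standard entropy bounds on binomial coefficients give $\binom mj\le B$ and $\binom{2m}{2j}\ge B^2/(4\sqrt j)$. Therefore, uniformly in $N$,
$$\mathbb EY_j\le4\sqrt j\,\eta^j.\tag{7}$$

Fix $L\ge2$, and let $\mathcal A$ be the event that there is no cycle of length at most $L$. On $\mathcal A$ the graph is simple, and every nonempty $F$ with at most $L$ edges has a node of degree one. Since $b_1=0$, we have $Y_1=\dots=Y_L=0$ on $\mathcal A$.

Now fix $j>L$ and condition on the presence of any $j$ specified pairs. The other pairs form a uniform pairing in which at most $2j$ degrees differ from $d$. Up to relabeling, the number of such degree sequences is bounded. By Lemma 5, the conditional probability of $\mathcal A$ is at most $p_L+o(1)$, uniformly over the specified pairs. Thus
$$\mathbb E[Y_j\mathbf 1_{\mathcal A}]\le(p_L+o(1))\,\mathbb EY_j.$$
Since $\mathbb P(\mathcal A)\to p_L>0$, dominated convergence and (7) give
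$$\limsup_{N\to\infty}\mathbb E\Big[\sum_{j\ge1}Y_j\,\Big|\,\mathcal A\Big]\le\epsilon_L:=\sum_{j>L}4\sqrt j\,\eta^j.$$

Given $\mathcal A$, the graph is connected with probability $1-o(1)$. By Markov's inequality and (6), for all large $N$ some connected simple $d$-regular graph has $Z(G)\le(1+2\epsilon_L)\Lambda_d^N$. Finally, $\epsilon_L\to0$ as $L\to\infty$. ∎

### D. The main result

**Theorem 2.** Fix $\beta>0$ and $t\in[0,1]\setminus\{1/2\}$.

(a) There is $N_0=N_0(\beta,t)$ such that, for all $N\ge N_0$ and all integers $2\le d\le N-1$ with $dN$ even, every optimal or c-optimal graph with $N$ nodes and $dN/2$ edges is $d$-regular.

(b) For fixed $d\ge2$, as $N\to\infty$ with $dN$ even, these graphs satisfy
$$\mu_G(a^\star\mid\beta)=(1-o(1))\,\Lambda_d^{-N},$$
with $\Lambda_d$ given by (5), and their girth tends to infinity.

*Proof.* Fix $d$. By Lemmas 4 and 6, optimal and c-optimal graphs have $Z(G)=(1+o(1))\Lambda_d^N$. For large $N$ this is less than $e^{c_d}\Lambda_d^N$, so they are regular by Lemma 4. If such a graph contains a cycle of length $L$, then (6) gives $Z(G)\ge(1+\lambda^L)\Lambda_d^N$. The girth must therefore diverge, which completes (b).

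For (a), choose $N_0$ to serve the finitely many $d<d_0$. For $d\ge d_0$, apply Theorem 1, noting that a near-regular graph with integer average degree is regular. ∎

**Remark 1.** In the range of Theorem 2(a), some regular graph is strictly better than every irregular graph. Part (b) adds a second design rule for large sparse networks: short cycles should be avoided.

## VI. Networks with an arbitrary number of links

For a non-integer average degree we have no explicit counterpart of $\Lambda_d$. Instead, we study the neighborhoods that occur many times in optimal graphs, and show by rewiring that their degrees differ by at most one.

### A. Bounded degrees and locality

**Lemma 7.** There is $\Delta=\Delta(\beta,t)$ such that every optimal graph with $\bar d\le d_0$ has maximum degree at most $\Delta$.

*Proof.* Take $v$ with $d_v\le d_0$, and suppose that $d_u$ is large. Let $X=\mathcal N_u\setminus(\mathcal N_v\cup\{v\})$, so that $|X|\ge d_u-d_0-1$. We use primes for the law conditioned on $s_u=0$, under which each node of $X$ has field at least $h+J$.

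By (GHS), lowering the fields on $X$ by $h$ lowers $\mathbb E'\sigma_v$ by at least $h\sum_{w\in X}\operatorname{Cov}'(\sigma_v,\sigma_w)$. The expectation stays in $[0,1]$, so some $w\in X$ has $\operatorname{Cov}'(s_v,s_w)\le1/(4h|X|)$.

Let $\rho(s)=W(1,s)/W(0,s)$. By (G), the conditional odds of $s_w=1$ are at most $e^{-2h-2J}=y$, so $\mathbb E'\rho(s_w)\le(x+y)/(1+y)$. Using (3),
$$\mathbb E'\,\frac{W(s_v,s_w)}{W(s_u,s_w)}=1+\mathbb E'\big[s_v(\rho(s_w)-1)\big]\le1-\frac{y^{d_0}(1-x)}{2(1+y)}+\frac{x/y-y}{4h|X|}.$$
The event $s_u=1$ has probability at most $x^{d_u/2}$, and on it the ratio is at most $1/y$. By (2), $Z(G-uw+vw)<Z(G)$ once $d_u$ exceeds a constant. ∎

Let $G[S,r]$ denote the subgraph induced by the nodes within distance $r$ of a set $S$. The next lemma adapts a concavity argument that Dembo and Montanari [7] used on trees.

**Lemma 8.** If $G$ has maximum degree at most $\Delta$, the laws of $(s_i)_{i\in S}$ under $\mathbb P_G$ and $\mathbb P_{G[S,r]}$ are within total variation distance $\epsilon_r$. Here $\epsilon_r\to0$ as $r\to\infty$, and the sequence $(\epsilon_r)$ depends only on $\beta,t,\Delta$ and $|S|$.

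*Proof.* Fix $v\in S$ and pin any subset of $S\setminus\{v\}$. Let $M$ and $M_r$ be the resulting means of $\sigma_v$ in $G$ and in $G[S,r]$. By (G), $0\le M_r\le M\le1$.

For $r\ge1$, let $\psi(c)$ be this mean in $G[S,r]$ after adding $c$ to the field of every node at distance exactly $r$ from $S$. Those nodes have field at least $h$, so $\psi$ is concave on $[-h,\infty)$ by (GHS). Put $K=\Delta(J+h)/h$. Then
$$\psi(-h)\ge M_{r-1},\qquad\psi(0)=M_r,\qquad\psi(Kh)\ge M.$$
Both inequalities follow from (G). For the first, detach the last layer. For the second, pin all nodes of $G$ outside $G[S,r]$.

Concavity gives $M-M_r\le K(M_r-M_{r-1})$, and hence $M-M_r\le\big(K/(K+1)\big)^r$. By the chain rule and inclusion–exclusion, the law on $S$ is given by fixed polynomials in these conditional means. The claim follows. ∎

### B. Frequent neighborhoods

Let $(G_n)$ be a sequence of optimal graphs with maximum degree at most $\Delta$. The *$r$-ball* at $v$ is $G_n[\{v\},r]$ rooted at $v$. For each $r$ there are finitely many isomorphism types of $r$-balls. Pass to a subsequence along which the number of occurrences of each type is bounded or tends to infinity, and call the type *frequent* in the second case.

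Let $\mathcal T$ be the set of connected rooted graphs, finite or infinite, whose $r$-ball at the root is frequent for every $r$. It has the following properties.

- It is compact in the topology of agreement on balls, since there are finitely many types for each radius.
- Every frequent ball occurs at the root of a member, since every frequent $r$-ball extends to a frequent $(r+1)$-ball.
- It is closed under moving the root, since an $(r+1)$-ball determines the $r$-balls of the neighbors of its root and degrees are bounded.

Take $T,T'\in\mathcal T$, possibly equal. Consider a rewiring inside a finite set $S$ of the disjoint union $T\sqcup T'$ that adds as many edges as it deletes and keeps the graph simple. Let $\varrho_r$ be the factor by which it multiplies the partition function of $(T\sqcup T')[S,r]$. Then
$$\liminf_{r\to\infty}\varrho_r\ge1.\tag{8}$$
Indeed, for large $n$ any two frequent balls occur arbitrarily far apart in $G_n$. Hence $(T\sqcup T')[S,r]$ occurs in $G_n$ as the $r$-neighborhood of a copy of $S$. The same rewiring cannot decrease $Z(G_n)$. By (2) and Lemma 8, the two factors differ by at most a constant times $\epsilon_r$.

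The next proof uses a two-fold cover, as in [8], [9].

**Lemma 9.** Every member of $\mathcal T$ is a tree.

*Proof.* Suppose that the edge $uv$ lies on a cycle of $T$. Take a second copy $T'$ of $T$, and replace $uv,u'v'$ by $uv',u'v$. Let $P$ be the $2\times2$ matrix of the joint law of $(s_u,s_v)$ in $T[\{u,v\},r]-uv$. Then $\det P=\operatorname{Cov}(s_u,s_v)\ge0$ and $0<\operatorname{tr}(PW)\le1$, so
$$\varrho_r=\frac{\operatorname{tr}\big((PW)^2\big)}{(\operatorname{tr}PW)^2}=1-\frac{2\det P\det W}{(\operatorname{tr}PW)^2}\le1-2(x-y^2)\operatorname{Cov}(s_u,s_v).$$

Fix a shortest path from $u$ to $v$ in $T-uv$. By (GHS), pinning all nodes off this path does not increase the covariance. For large $r$, what remains is an Ising path with coupling $J>0$ and finite fields that do not depend on $r$. The joint law of its endpoints is proportional to a product of matrices with positive determinants, so their covariance is a positive constant. This contradicts (8). ∎

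For a directed edge $u\to v$ of $T\in\mathcal T$, consider the log-odds of $s_u=0$ in $(T-uv)[\{u\},r]$. By (3), it lies in $[0,\Delta\log(1/y)]$. By Lemma 8, it converges uniformly as $r\to\infty$. We call the limit the *cavity field* $\xi_{u\to v}$, and we call $\ell_{u\to v}=f(\xi_{u\to v})>0$ the *message*.

Attaching a branch whose root has log-odds $\xi$ to a node adds $f(\xi)$ to the log-odds of that node. Therefore
$$\xi_{u\to v}=\sum_{w\in\mathcal N_u\setminus\{v\}}\ell_{w\to u}.\tag{9}$$
A *split* of a node is a pair $(A,B)$ obtained by dividing its incoming messages into two possibly empty groups and summing each group.

**Lemma 10.**

(a) Any two splits $(A,B)$ and $(A',B')$, of any nodes in members of $\mathcal T$, satisfy $(A-A')(B-B')\le0$.

(b) If $v,w$ are distinct neighbors of $u$ in a member of $\mathcal T$, then $\xi_{u\to v}-\ell_{w\to u}\le\xi_{v\to u}$.

*Proof.* For (a), place the two nodes in disjoint copies of their trees and exchange the branches in their second groups. Factor out, for each branch, its partition function when its parent makes no error. What remains gives
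$$\lim_{r\to\infty}\varrho_r=\frac{(1+e^{-A-B'})(1+e^{-A'-B})}{(1+e^{-A-B})(1+e^{-A'-B'})}.$$
The numerator minus the denominator equals $-(e^{-A}-e^{-A'})(e^{-B}-e^{-B'})$. By (8) this is nonnegative, which proves (a).

For (b), replace $uw$ by $vw$. Write $A=\xi_{u\to v}$, $B=\xi_{v\to u}$ and $\ell=\ell_{w\to u}$. The same factorization gives
$$\lim_{r\to\infty}\varrho_r=\frac{1+y(e^{-A+\ell}+e^{-B-\ell})+xe^{-A-B}}{1+y(e^{-A}+e^{-B})+xe^{-A-B}}.$$
By (8), $(e^\ell-1)(e^{-A}-e^{-B-\ell})\ge0$, so $A-\ell\le B$. ∎

**Lemma 11.** The degrees that occur in members of $\mathcal T$ differ by at most one.

*Proof.* Let $k$ be the least degree that occurs, and suppose that a node $u$ has degree at least $k+2$. If $k=0$, the split $(0,0)$ and a split of $u$ into two nonempty groups violate Lemma 10(a). So assume $k\ge1$.

By compactness and uniform convergence, the cavity fields attain a maximum $\xi^+>0$ and a minimum $\xi^-$. All messages lie between $q=f(\xi^-)$ and $p=f(\xi^+)$.

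We claim that some edge carries $\xi^+$ in one direction and $\xi^-$ in the other. Choose edges whose pairs of cavity fields are $(\xi^+,\xi_1)$ and $(\xi_2,\xi^-)$. By (9), both $(\xi^+,f(\xi_1))$ and $(\xi_2,f(\xi^-))$ are splits. Lemma 10(a) gives
$$(\xi^+-\xi_2)\big(f(\xi_1)-f(\xi^-)\big)\le0.$$
Both factors are nonnegative, so one of them vanishes, and the claim follows.

Let $n$ be the degree of the endpoint of this edge whose cavity field is $\xi^+$. Then $n\ge2$, and $\xi^+$ is a sum of $n-1$ messages, the smallest of which is at most $\xi^+/(n-1)$. Lemma 10(b) gives
$$\xi^-\ge\frac{n-2}{n-1}\,\xi^+.\tag{10}$$

*Case 1: $k\ge2$.* Here $\xi^-\ge(k-1)q>0$. Also $\xi^+>\xi^-$, since otherwise (9) would make all degrees equal. As $f(\xi)/\xi$ is strictly decreasing,
$$\frac pq<\frac{\xi^+}{\xi^-}\le\frac{(n-1)p}{(k-1)q}.$$
Thus $n\ge k+1$, and (10) yields
$$\frac pq<\frac{n-1}{n-2}\le\frac k{k-1}\le2.$$
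Split a node of degree $k$ into groups of sizes $1$ and $k-1$. The two sums are at most $p$ and $(k-1)p$. Split $u$ into a group of size $2$ and a group of size at least $k$. These sums are at least $2q>p$ and $kq>(k-1)p$, which violates Lemma 10(a).

*Case 2: $k=1$.* Here $\xi^-=0$, so (10) forces $n=2$. Thus $\xi^+$ is a single message, and $\xi^+\le f(\xi^+)$.

Let $v$ send the smallest message to $u$, and put $\xi=\xi_{v\to u}$. Since $d_u\ge3$, the left side of Lemma 10(b) is a sum of at least one message into $u$, so $\xi\ge f(\xi)>0$. We now have $\xi^+\ge\xi$ and $f(\xi^+)/\xi^+\ge1\ge f(\xi)/\xi$. Strict monotonicity forces $\xi^+=\xi=f(\xi)$. But $\xi^+\ge\xi_{u\to v}\ge2f(\xi)$, a contradiction. ∎

### C. Near-regularity up to a bounded number of agents

**Theorem 3.** Fix $\beta>0$ and $t\in[0,1]\setminus\{1/2\}$. There is $C=C(\beta,t)$ such that, for all $N$ and $m$, every optimal graph has at most $C$ nodes whose degree is neither $\lfloor\bar d\rfloor$ nor $\lceil\bar d\rceil$.

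*Proof.* Suppose that the number of such nodes tends to infinity along optimal graphs $G_n$. By Theorem 1 and Lemma 7, we may assume that $\bar d<d_0$ and that all degrees are at most $\Delta$. Pass to a subsequence along which $\lfloor\bar d\rfloor$ and $\lceil\bar d\rceil$ are constant, and the number of nodes of some other degree $j$ tends to infinity.

Suppose $j\ge\lceil\bar d\rceil+1$. Since $\sum_i(d_i-\bar d)=0$, the number of nodes of degree below $\bar d$ also tends to infinity, and these nodes have degree at most $j-2$. Likewise, if $j\le\lfloor\bar d\rfloor-1$, the number of nodes of degree at least $j+2$ tends to infinity.

In either case, the family $\mathcal T$ built from this subsequence contains two nodes whose degrees differ by at least two. This contradicts Lemma 11. ∎

## VII. Examples

Theorem 2 is about the best regular graph and about large networks. Both restrictions are necessary. The first example uses the observation from [10] that linearly many short cycles increase the partition function exponentially.

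**Proposition 2.** Fix $\beta>0$, $t\in[0,1]\setminus\{1/2\}$ and $d\ge3$. For all large $N$ with $dN$ even, some connected irregular graph with $N$ nodes and $dN/2$ edges outperforms some connected $d$-regular graph on $N$ nodes by a factor exponential in $N$.

*Proof.* Take the circulant graph on $\mathbb Z_N$ with jumps $1,\dots,\lfloor d/2\rfloor$, together with the jump $N/2$ if $d$ is odd. It contains $\lfloor N/4\rfloor$ node-disjoint $4$-cycles, so (6) gives $Z\ge(1+\lambda^4)^{\lfloor N/4\rfloor}\Lambda_d^N$.

Now take a graph from Lemma 6, delete an edge that lies on a cycle, and join a different nonadjacent pair. The result is connected and irregular. By (2), it has $Z\le(1+o(1))y^{-1}\Lambda_d^N$. ∎

**Proposition 3.** Let $j\ge2$, $N=4j+1$ and $d=2j$. There are $\beta>0$ and $t\in[0,1]\setminus\{1/2\}$ for which a connected irregular graph with $N$ nodes and $dN/2$ edges outperforms every $d$-regular graph on $N$ nodes. Hence $N_0$ in Theorem 2 cannot be chosen independently of $(\beta,t)$.

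*Proof.* Delete a matching of size $j$ from $K_{2j,2j+1}$. The resulting graph is connected, irregular and triangle-free, and it has $4j^2+j=dN/2$ edges.

The Andrásfai–Erdős–Sós theorem [17] states that a triangle-free graph with minimum degree greater than $2N/5$ is bipartite. Here $d>2N/5$, and a $d$-regular graph of odd order is not bipartite. So every $d$-regular graph on $N$ nodes contains a triangle.

At $\tau=1/2$ we have $W(s_i,s_k)=\frac{1+y}{2}(1+c\,\sigma_i\sigma_k)$ with $c=\tanh(\beta/4)$. When the product is expanded and summed over spins, only edge sets with all degrees even survive. Therefore
$$Z(G)=2^N\Big(\frac{1+y}{2}\Big)^m\big(1+\operatorname{tri}(G)\,c^3+O(c^4)\big),$$
where $\operatorname{tri}(G)$ is the number of triangles. For small $\beta>0$, the bipartite graph thus has strictly smaller $Z$ than each of the finitely many regular graphs. By continuity, this persists for $\tau$ slightly above $1/2$. ∎

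## VIII. Conclusions and future work

At any fixed positive rationality and any fixed difficulty $t\in[0,1]\setminus\{1/2\}$, we have shown that large optimal networks with integer average degree $d\ge2$ are exactly regular. For fixed $d$, their girth diverges and their success probability is asymptotic to $\Lambda_d^{-N}$. For other link budgets, optimal networks are near-regular when the average degree is large. Without a connectivity constraint, they are always near-regular apart from a bounded number of agents.

Several questions remain open. We have not shown that the exceptional agents in Theorem 3 disappear for large $N$, nor that the theorem extends to c-optimal graphs. Our proofs give no explicit values for $N_0$ or $C$. Finally, the arguments rely on the positive field $h$ and do not cover the threshold $t=1/2$.
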